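# Minimal Perceptrons for Memorizing Templates with Impurities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary pattern can be described by a template and a set of impurities at which the template is reversed. One might expect the hidden nodes needed for the two parts to add. We determine how they combine in three-layer logistic networks with arbitrary real weights, in the worst case over all input dimensions. Suppose that the impurities alone can be memorized with $b$ hidden nodes. A pseudo-parity template of complexity index $K$ multiplies this cost, and for large $b$ the factor is exactly $\lceil K/2\rceil+1$. A linearly separable template can raise the cost to $2^b+O(b)$. For templates with $a$ hidden nodes, the worst case is exactly $2^{a+b}-1$ whenever $a,b\ge2$.

## 1. Introduction

A feedforward network with one hidden layer can store any binary pattern if the layer is large enough [1]. How large it must be for a given pattern is much harder to say. A natural approach is to divide the pattern into simpler parts and combine their network sizes.

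Pastor, Song, Hoang and Jo [2] took this approach. They regarded a complex pattern as a regular template whose outputs are reversed at certain impurities. Their templates are parities of $K$ input bits, to which they assigned $K/2+1$ hidden nodes for even $K$, following [3, 4]. To this they added, with a scale factor, the number of nodes that distinguish the impurities from the other elements. The estimate agreed with their simulations of randomly shuffled patterns. It raises a question that appears not to have been studied: if the template and the impurities each have a small network, how large a network can their combination require?

The combination is an exclusive or (XOR). For polynomial threshold functions, XOR at most adds degrees [5], and it adds them exactly on disjoint inputs [6]. The logarithm of sign-rank is also subadditive under XOR, although it can grow sharply under intersection [7, 8]. For logistic networks with unrestricted weights, the lower bounds of Koiran [9] and of Li, Reichman, Williams and Wu [10] rest on counting, which gives little here because there are no more combinations than pairs of parts. The closest exponential bound known to us is that of Lin, Tegmark and Rolnick [11], who showed that one hidden layer needs $2^n$ nodes to multiply $n$ real inputs. Their network must match Taylor coefficients, whereas memorization prescribes only finitely many signs.

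Here we show that the additive rule fails, and we find what replaces it. The rule is multiplicative for the templates of [2], with $K/2+1$ reappearing as the factor for even $K$. It is exponential for general templates. The lower bounds assume nothing about the size, precision or symmetry of the weights.

Section 2 defines the network and the worst-case sizes. Section 3 develops the test patterns used in all the lower bounds. Regular and linearly separable templates are treated in Sec. 4, leading to Eqs. (12) and (13), and general templates in Sec. 5, leading to Eq. (14). Section 6 concludes.

## 2. Neural network

A pattern is a function $f:\{0,1\}^N\to\{0,1\}$. A network with $H$ hidden nodes sends to its output node the signal

$$G(x)=\sum_{j=1}^H v_j\,\sigma(\ell_j(x))-v_0,\qquad \sigma(s)=\frac1{1+e^{-s}},\tag{1}$$

where $\ell_j(x)=w_j\cdot x+\beta_j$. It *memorizes* $f$ if $f=[G>0]$, with brackets denoting the truth value. Let $H(f)$ be the least possible $H$. Linearly separable patterns are those with $H(f)\le1$.

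After raising $v_0$ slightly, we may assume that $G$ has no zero on the cube. Scaling $G$ then brings the output $\sigma(G)$ arbitrarily close to $f$, so this definition matches the small-error criterion of [2].

We use three elementary operations. First, a node can be *reversed* through $\sigma(\ell)=1-\sigma(-\ell)$. Second, clearing denominators (compare [12, 13]) gives a function with the same sign as $G$:

$$P=G\prod_{j=1}^H(1+e^{\ell_j})=\sum_{I\subseteq\{1,\dots,H\}}c_I\exp\Big(\sum_{j\in I}\ell_j\Big).\tag{2}$$

Third, one node can imitate an exponential on a finite set, because

$$e^{\ell}=\lim_{L\to\infty}e^L\sigma(\ell-L).\tag{3}$$

If $f$ is the template and $g$ marks the impurities, the pattern to be stored is $f\oplus g$. Let $\pi_K$ be the parity of the first $K$ inputs, which is the pseudo-parity pattern of complexity index $K$ in [2]. We study

$$R(K,b)=\sup_{H(g)\le b}H(\pi_K\oplus g),\qquad S(a,b)=\sup_{H(f)\le a,\ H(g)\le b}H(f\oplus g).$$

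Both suprema range over all input dimensions $N$.

## 3. Test patterns

Our hard patterns sample a curved boundary on finer and finer grids. We first replace their input bits by real variables. We then describe the limits of networks of a fixed size, and determine which limits can follow the boundary. The conclusions are recorded as properties (P1)–(P7).

### 3.1. From bits to real inputs

Let $T(y,u)\in\{0,1\}$ be defined for $y\in\{0,1\}^K$ and $u\in\mathbb R^d$, where $K=0$ is allowed. For positive integers $n,q,B$, take $d$ blocks of $B$ bits. Let $|x|_k$ count the ones in block $k$, and substitute

$$u_k=-n+2^{-n}(|x|_k-q).\tag{4}$$

We call the resulting pattern on $K+dB$ bits a *test pattern* of $T$. With $m=n2^{n+1}$, the block counts $q+\nu_k$, $0\le\nu_k\le m$, represent the grid $\Gamma_n=2^{-n}\mathbb Z^d\cap[-n,n]^d$.

Since Eq. (4) is affine, a network in $(y,u)$ gives a network of the same size in the bits. We need a converse. Averaging over permutations, as Minsky and Papert did for polynomials [5], would multiply the number of nodes, so we sample the weights instead.

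We use two standard facts. The positivity sets of a $V$-dimensional space of functions have VC dimension at most $V$ [14]. For a class of sets of VC dimension at most $V$, and independent copies $X_i$ of a finitely supported random variable $X$,

$$\mathbb E\sup_A\Big|\frac1L\sum_{i=1}^L[X_i\in A]-\Pr(X\in A)\Big|\le C\sqrt{V/L},\tag{5}$$

where $C$ is an absolute constant [15, Theorem 8.3.23].

Suppose that an $H$-node network memorizes the test pattern. Put
$$A=\Big\{s\in\mathbb R^H:\sum_jv_j\sigma(s_j)>v_0\Big\}.$$
By Eq. (2), all translates of $A$ are positivity sets of functions in one space of dimension $2^H$.

Each input bit has a vector of outgoing weights in $\mathbb R^H$. Draw bits independently and uniformly from block $k$, and call their vectors $X_{k0},X_{k1},\dots$. Let $c(y)$ be the contribution of $y$ and the biases. For fixed $(y,\nu)$, consider

$$c(y)+\sum_{k=1}^d\big(X_{k1}+\dots+X_{k,q+\nu_k}\big).$$

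Unless a bit is repeated, this is the vector received by the hidden layer on an actual input. Its membership in $A$ therefore gives the correct value of $T$, except with probability at most $d(q+m)^2/B$.

Now work in one block and drop the index $k$. For $0\le j\le\nu$, put
$$U_j=jX_0+X_1+\dots+X_{q+\nu-j}.$$
For $j<\nu$, let $L=q+\nu-j$ and $Y=W+X_1+\dots+X_L$, where $W$ contains all contributions from outside the block. Then $W+U_j=Y+jX_0$, while $W+U_{j+1}$ has the same distribution as $Y+jX_i$ for each $1\le i\le L$.

Average over $i$, and apply Eq. (5) to the samples $jX_i$ and the translates of $A$. The supremum covers the random translate $A-Y$, so

$$\big|\Pr(W+U_{j+1}\in A)-\Pr(W+U_j\in A)\big|\le C\sqrt{2^H/q}.$$

After at most $dm$ such steps we reach

$$c(y)+\sum_{k=1}^d\big(\nu_kX_{k0}+X_{k1}+\dots+X_{kq}\big).$$

This is a single random affine function of $(y,\nu)$, and hence of $(y,u)$. The probability that it gives a wrong value anywhere on the grid is at most

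$$2^K(m+1)^d\Big(\frac{d(q+m)^2}{B}+Cdm\sqrt{2^H/q}\Big).$$

This is less than one if we choose first $q$ and then $B$ large. We have proved:

**(P1)** *If every test pattern of $T$ can be memorized with $H$ nodes, then for every $n$ an $H$-node network $G_n(y,u)$ reproduces $T$ on $\{0,1\}^K\times\Gamma_n$.*

### 3.2. Limits of networks

Let $G_n(u)$ be networks with $H$ nodes, none identically zero. Their weights may diverge, and new functions are known to arise in such limits [16, 17]. We need a description that keeps count of the nodes.

Call a finite formal expression

$$\Psi(u)=\sum_{\lambda\in\Lambda}p_\lambda(u)e^{\lambda\cdot u}+\sum_{i}\sum_{r\ge0}p_{ir}(u)\,\sigma^{(r)}(h_i(u))\tag{6}$$

a *model* if its coefficients are real polynomials, not all zero. The *frequencies* $\lambda\in\mathbb R^d$ are distinct. The $h_i$ are distinct nonconstant real affine functions, oriented so that the first nonzero entry of each gradient is positive. Terms with zero coefficient are omitted.

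We pass to subsequences freely and usually suppress $n$. By a diagonal choice, every $\ell_j$ and every rational combination of the $w_j$ either converges or tends to infinity in norm. All limits of functions below are pointwise.

If affine functions $L_n$ have coefficient norm tending to infinity, we may assume that $L_n/\|L_n\|\to L\ne0$. Then $L_n(u)\to\pm\infty$ according to the sign of $L(u)$. Thus the behavior of $L_n$ is determined after removing at most one hyperplane.

A *piece* is a sequence of functions
$$\kappa_ne^{\omega_n\cdot u}\big(\Psi(u)+o(1)\big),$$
where $\kappa_n>0$ and $\Psi$ is a model. We call $\omega_n$ its *carrier*. Pieces with a common carrier can be merged if their models share no frequency and no $h_i$. Indeed, division by the largest $\kappa_n$ gives in the limit a combination of their models with nonnegative coefficients, not all zero. We will divide $G_n$ into pieces, discarding any sum that vanishes identically.

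Let $\phi$ be smooth and $\delta_1,\dots,\delta_k\to0$. The Hermite interpolation polynomial of $\phi(s+\cdot)$ at these points converges to the Taylor polynomial of degree $k-1$. Hence, for arbitrary sequences $v_j$,

$$\sum_{j=1}^k v_j\phi(s+\delta_j)=\sum_{r<k}\Big(\frac{\phi^{(r)}(s)}{r!}+o(1)\Big)M_r,\qquad M_r=\sum_jv_j\delta_j^r.\tag{7}$$

Apply this first to a sum of exponentials whose frequencies $w_j$ tend to $\lambda$. With $\delta_j=(w_j-\lambda)\cdot u$, each $M_r$ is a homogeneous polynomial of degree $r$. Divide by the largest absolute coefficient among the $M_r$. Different degrees cannot cancel, so the limit is $p(u)e^{\lambda\cdot u}$ with $p\neq0$. By merging, any sum of $k$ exponentials whose frequencies differ from $\omega_n$ by convergent sequences is a piece with carrier $\omega_n$ and at most $k$ frequencies.

The hidden nodes fall into three kinds.

*Convergent nodes* are those for which $\ell_j$ has a nonconstant limit. Orient these limits by reversing nodes, and group the nodes with the same limit $h$. Apply Eq. (7) with $\delta_j=\ell_j-h$, and again divide by the largest absolute coefficient among the $M_r$. The group becomes a piece with carrier zero and model $\sum_rp_r\sigma^{(r)}(h)$. Here $p_0$ is constant. If it is nonzero, it eventually has the sign of $M_0$, which in terms of the original nodes is

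$$\mu_n(h)=\sum_{\ell_j\to h}v_j-\sum_{\ell_j\to-h}v_j.\tag{8}$$

*Saturated nodes* have $\|\ell_j\|\to\infty$ and $w_j\not\to0$. Remove their hyperplanes and fix a component of the complement. After reversals, $E_j=e^{\ell_j}\to0$ on this component. Call a saturated node *slow* if $w_j$ converges, and *fast* otherwise.

Put two slow nodes in one class if $qw_j-q'w_k\to0$ for some positive integers $q,q'$. Put two fast nodes in one class if such a combination is bounded. In each class there are then positive integers $q_j$ with the following property. In a slow class, $w_j\to q_j\omega$ for a fixed $\omega\ne0$. In a fast class, $w_j-q_j\omega_n$ converges, where $\omega_n$ is a positive rational multiple of one of its weight vectors. For a class with one node, take $q_j=1$.

Within one class, expand

$$\sum_jv_j\frac{E_jz^{q_j}}{1+E_jz^{q_j}}=\sum_{r\ge1}A_rz^r,\qquad A_r=-\sum_{j:\ q_j\mid r}v_j(-E_j)^{r/q_j}.$$

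Multiplication by $\prod_j(1+E_jz^{q_j})$ gives a polynomial of degree at most $D=\sum_jq_j$. The multiplier has constant term one, and its other coefficients tend to zero. Evaluating the polynomial at $z=1$ therefore gives

$$\sum_jv_j\sigma(\ell_j)=\sum_{r=1}^{D}(1+o(1))A_r.$$

Each $A_r$ is a sum of at most $H$ exponentials, so each term is a piece. For a slow class it has carrier zero and the single frequency $r\omega$. For a fast class it has carrier $r\omega_n$ and at most $H$ frequencies. By the definition of the classes, the slow frequencies are all distinct and nonzero. Likewise, the fast carriers and their pairwise differences tend to infinity.

*Flat nodes* have $w_j\to0$. Reverse them so that $\beta_j\le0$, and combine them with all constant terms. Their common denominator in Eq. (2) tends to a positive constant, and all frequencies in the numerator tend to zero. They form a piece with carrier zero whose model is a polynomial.

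Now merge all pieces with carrier zero. The remaining carriers have differences tending to infinity. Remove a hyperplane for each difference of the functions $\log\kappa_n+\omega_n\cdot u$. On each resulting cell, one piece dominates the others.

Finally, we count frequencies in *convex position*, meaning that each is a vertex of their convex hull. A fast piece has at most $H$ frequencies altogether. In the merged piece, a slow class with one node supplies at most one frequency. A larger class supplies collinear frequencies, of which at most two can belong to a set in convex position. The only other possible frequency is zero. This proves:

**(P2)** *Along a subsequence, there are finitely many hyperplanes such that, on each cell $U$ of their complement, $G_n/\rho_n\to\Psi$ for some positive functions $\rho_n$ and some model $\Psi$. A subset of $\Lambda\cup\{0\}$ in convex position has at most $H+1$ points. Each $p_{i0}$ is constant and, if nonzero, has the sign of $\mu_n(h_i)$ for large $n$.*

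These conclusions persist along further subsequences.

Suppose now that the $G_n$ come from (P1) with $y$ fixed. Suppose also that $T=[\Theta>0]$ wherever a continuous function $\Theta$ is nonzero. The grids increase and have dense union, so

$$\Psi\,\Theta\ge0\quad\text{on }U.\tag{9}$$

In particular, $\Psi$ vanishes wherever $\Theta$ changes sign in $U$.

### 3.3. A curved boundary

The poles of $\sigma$ are the odd multiples of $\mathrm i\pi$. We use them to recognize individual nodes, in the manner of Fefferman [18].

Let the $h_i$ be nonconstant real affine functions, no two equal or opposite. In a nontrivial sum $\sum c_{ir}\sigma^{(r)}(h_i)$, choose an $h_i$ that occurs and has a longest gradient. The hyperplane $h_i=\mathrm i\pi$ is polar for $\sigma(h_k)$ only if $h_k$ is an odd multiple of $h_i$, and this forces $k=i$. Different derivatives have poles of different orders. Therefore:

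**(P3)** *If such a sum with constant coefficients extends to an entire function, all its coefficients vanish.*

For $2\le b\le d$, our impurities will be the points where the $b$-node network

$$F_b(u)=\frac12-\sum_{k=1}^b\sigma(u_k)\tag{10}$$

is positive. Its gradient never vanishes. Let $Z\subset\mathbb R^d$ and $\mathcal Z\subset\mathbb C^d$ be its real and complex zero sets.

The complex manifold $\mathcal Z$ is connected. To see this, ignore the free coordinates and put $\zeta_k=\sigma(u_k)$, so that $e^{u_k}=\zeta_k/(1-\zeta_k)$. This makes $\mathcal Z$ a covering of the hyperplane $\sum\zeta_k=1/2$ with the $2b$ distinct hyperplanes $\zeta_k=0,1$ removed. The base is connected. A small loop around a generic point of $\zeta_k=0$ adds $2\pi\mathrm i$ to $u_k$ alone, so all sheets are joined.

By analytic continuation, a model that vanishes on a nonempty open part of $Z$ vanishes on $\mathcal Z$ away from the poles of its terms. In particular, it vanishes on all of $Z$. Since $\mathcal Z$ is invariant under $2\pi\mathrm i\mathbb Z^d$, no nonzero polynomial vanishes on an open part of $Z$ or of $\mathcal Z$.

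This periodicity also lets us freeze the coefficients of a model. For $z\in\mathbb R^d$, let $\Psi^z$ be Eq. (6) with every coefficient $p(u)$ replaced by $p(z)$. Suppose that $\Psi$ vanishes on $Z$, and fix $u\in Z$ with all $h_i(u)\ne0$. Expanding only the polynomial coefficients gives

$$0=\Psi(u+2\pi\mathrm i m)=\sum_\alpha m^\alpha C_\alpha(m),\qquad m\in\mathbb Z^d.$$

Each $C_\alpha$ is a bounded continuous function of finitely many phases $e^{2\pi\mathrm i w\cdot m}$ with $w$ real.

Suppose that some $C_\alpha$ is not identically zero on $\mathbb Z^d$, and let $D$ be the largest such $|\alpha|$. For $\eta\in\mathbb Z^d$, Dirichlet's approximation theorem gives integers $s\to\infty$ along which all phases of $s\eta$ tend to one. Replace $m$ by $m+s\eta$ and divide by $s^D$. In the limit,
$$\sum_{|\alpha|=D}\eta^\alpha C_\alpha(m)=0$$
for all $\eta$ and $m$, a contradiction.

Thus every $C_\alpha(0)$ vanishes. Up to nonzero factors, these are the Taylor coefficients of the polynomial $z\mapsto\Psi^z(u)$ at $z=u$. The allowed points $u$ are dense in $Z$, so we obtain:

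**(P4)** *If a model $\Psi$ vanishes on an open part of $Z$, then every $\Psi^z$ vanishes on $Z$, and on $\mathcal Z$ away from the poles of its terms.*

Suppose that some $h_i$ in such a model depends on a coordinate $u_k$ with $k>b$. Choose $z$ so that a coefficient belonging to $h_i$ is nonzero. Choose a point of $Z$ at which no two of the affine functions take equal or opposite values. The line through this point in direction $u_k$ lies in $Z$, and restricting $\Psi^z$ to it contradicts (P3). Hence:

**(P5)** *In a model that vanishes on an open part of $Z$, every $h_i$ depends only on $u_1,\dots,u_b$.*

Next, let a nonzero sum $E=\sum c_\lambda e^{\lambda\cdot u}$ with constant coefficients vanish on $Z$. We use the dominant-term argument familiar from logarithmic limit sets [19].

Suppose that a frequency $\lambda^*$ is the unique maximizer of $\lambda\cdot\xi$, where $\xi_k=0$ for some $k\le b$. Perturb $\xi$ so that its other coordinates are nonzero. Set $u_j=\tau\xi_j$ for $j\ne k$, and let $\tau\to\infty$. The value of $\sigma(u_k)$ required by $F_b=0$ tends to a half-integer, which is neither $0$ nor $1$. We can therefore stay on $\mathcal Z$ with a convergent complex $u_k$. Then $e^{-\tau\lambda^*\cdot\xi}E(u)$ has a nonzero limit, which is impossible.

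Now suppose that the $d$ coordinates are divided into groups of size at least two. Each group has its own surface, defined as in Eq. (10). If $E$ vanishes on all these surfaces, the argument applies to every coordinate.

The directions $\xi$ for which a given frequency is the unique maximizer then form a convex set that avoids all coordinate hyperplanes. This set lies in one open orthant. Every open orthant contains a direction with a unique maximizer, so different orthants give different vertices of the convex hull of the frequencies. Therefore:

**(P6)** *A nonzero exponential sum that vanishes on the surface of every group has $2^d$ frequencies in convex position.*

### 3.4. Rigidity of the boundary

We now show that a small network can follow $Z$ only by copying $F_b$. Let $b\ge5$ and $H\le2^b-2$, and let a model $\Psi$ from (P2) vanish on an open part of $Z$.

Freeze its coefficients at $z$, and fix real values of any coordinates beyond the first $b$. By (P5), these values do not affect the sigmoid terms. Collecting terms with parallel gradients gives the identity

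$$\sum_\nu R_\nu(w_\nu\cdot u)+E(u)=0\tag{11}$$

on a dense open subset of $\mathcal Z\subset\mathbb C^b$. Here the $w_\nu$ are real and pairwise nonparallel, the $R_\nu$ are meromorphic, and $E$ is an exponential sum.

Let $s$ be a pole of $R_\nu$. We claim that the hyperplane $\Pi=\{w_\nu\cdot u=s\}$ misses $\mathcal Z$. Otherwise $\Pi\cap\mathcal Z$ is an analytic set of pure dimension $b-2$. By Eq. (11), each of its points lies on a polar hyperplane $\Pi'$ of another summand. There are only countably many such hyperplanes. Hence $\mathcal Z$ contains an open part of one of the affine spaces $A=\Pi\cap\Pi'$, which have dimension $b-2$.

Thus $\sum_k\sigma(u_k)=1/2$ identically on $A$. If $u_k$ is nonconstant on $A$, its poles must cancel against those of another coordinate, whose differential on $A$ is then proportional to $du_k$. The coordinate differentials therefore span a space of dimension at most $b/2$. This gives $b-2\le b/2$, contrary to $b\ge5$, and proves the claim.

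However, few hyperplanes $w\cdot u=s$ with real $w$ miss $\mathcal Z$. Suppose that two entries of $w$ are nonzero, say the first two. Fix real $u_4,\dots,u_b$ such that $\gamma=1/2-\sum_{k\ge4}\sigma(u_k)$ is not an integer. Solve $w\cdot u=s$ for $u_2$, and let $u_1\to+\infty$.

As a function of $u_3$, $F_b$ then converges to $\gamma-m-\sigma(u_3)$ with $m\in\{1,2\}$, locally uniformly away from the poles. This limit has a zero, so Hurwitz's theorem shows that the hyperplane meets $\mathcal Z$. A hyperplane $u_k=s$ also meets $\mathcal Z$ whenever $\sigma(s)$ is finite, as the coordinates $\zeta$ show.

By (P3), the first sum in Eq. (11) consequently reduces to $\sum_kR_k(u_k)$, and every pole of $R_k$ is a pole of $\sigma$.

Take $k\ne k'$ and any poles $s,s'$ of $\sigma$. There are polynomials $Q,\widetilde Q$ with $R_k=Q(\sigma)+O(1)$ near $s$ and $R_{k'}=\widetilde Q(\sigma)+O(1)$ near $s'$. Fix real values of the other coordinates, and approach $(s,s')$ within $\mathcal Z$ by taking
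$$\sigma(u_k)=\zeta\to\infty,\qquad\sigma(u_{k'})=\gamma-\zeta.$$
The constant $\gamma$ can be varied over an interval.

Equation (11) shows that the polynomial $Q(\zeta)+\widetilde Q(\gamma-\zeta)$ is bounded, so $Q'(\zeta)=\widetilde Q'(\gamma-\zeta)$. Varying $\gamma$ shows that both derivatives equal one constant $-c$. This constant is common to all coordinates and poles. Thus $R_k+c\sigma$ is entire, and (P3) gives $R_k=-c\sigma$ term by term. Since $-c$ is the coefficient of $\sigma(u_k)$, it is independent of $z$ by (P2).

The left side of Eq. (11) is now $cF_b+(E-c/2)$, so $E-c/2$ vanishes on $Z$. Its frequencies are projections of points of $\Lambda\cup\{0\}$, and points in convex position lift to points in convex position. If $E-c/2$ were nonzero, (P6) and (P2) would give $2^b\le H+1$.

Hence $\Psi^z=cF_b$ for every $z$. The constant $c$ is nonzero, because otherwise all coefficients of $\Psi$ would vanish. We conclude:

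**(P7)** *Let $b\ge5$ and $H\le2^b-2$. A model from (P2) that vanishes on an open part of $Z$ equals $cF_b$ with $c\ne0$. For every $k\le b$ and all large $n$, $\mu_n(u_k)$ has the sign of $-c$.*

## 4. Minimal network for regular and linearly separable templates

### 4.1. Regular templates

We first construct a network for $\pi_K\oplus g$. Let $G$ memorize $g$ with $b\ge1$ nodes, reversed so that all $v_j\ge0$, and put $V=\sum_{j=1}^bv_j$. We may assume $0<v_0<V$. This is automatic for nonconstant $g$, and constant patterns can use $\sigma(\pm1)-1/2$.

Choose $\beta$ with $V\sigma(\beta)=v_0$. With $s=x_1+\dots+x_K$, define

$$G^{(m)}=\sum_{j=1}^bv_j\,\sigma\big(\ell_j+L(s-m)\big)-V\sigma\big(\beta+L(s-m)\big).$$

This equals $G$ when $s=m$, and tends to zero on all other inputs as $L\to\infty$. Summing over odd $m$ between $1$ and $K$ gives
$$G-2\sum_mG^{(m)}\longrightarrow(-1)^sG.$$
For large $L$, this network memorizes $\pi_K\oplus g$ with $b+\lceil K/2\rceil(b+1)$ nodes.

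The construction uses $\lceil K/2\rceil+1$ copies of each node of $G$. To see that so many copies are needed, let $b\ge5$ and take
$$T(y,u)=\pi_K(y)\oplus[F_b(u)>0],\qquad u\in\mathbb R^b.$$
Suppose that all its test patterns can be memorized with $H\le2^b-2$ nodes. Apply (P1), and then apply (P2) successively for each $y\in\{0,1\}^K$.

For each $y$, some cell meets $Z$, since no nonzero polynomial vanishes on $Z$. On that cell, Eq. (9) holds with $\Theta=\chi(y)F_b$, where $\chi(y)=(-1)^{y_1+\dots+y_K}$. By (P7) the model is $c_yF_b$, and $c_y$ has the sign $\chi(y)$.

Write the arguments of the hidden nodes as $w_j\cdot u+\beta_j(y)$, with $\beta_j$ affine. Let $J_k$ contain the nodes for which $w_j$ tends to $\pm e_k$, where $e_k$ is the $k$th unit vector. Reverse them so that the sign is positive. The sets $J_1,\dots,J_b$ are disjoint.

For $j\in J_k$, the set
$$A_j=\{y\in\mathbb R^K:\beta_j(y)\to0\}$$
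is an affine subspace, possibly empty. Put $I(y)=\{j\in J_k:y\in A_j\}$. By Eq. (8) and (P7), for one sufficiently large $n$ we have

$$\chi(y)\sum_{j\in I(y)}v_j<0\qquad\text{for all }y\in\{0,1\}^K.$$

In particular, $I(y)$ is nonempty and determines $\chi(y)$.

Choose a vertex $y^0$ with $|I(y^0)|$ minimal. For each $j\in J_k\setminus I(y^0)$, take an affine function that vanishes on $A_j$ but not at $y^0$. Let $Q$ be their product. If $Q(y)\ne0$ at a vertex $y$, then $I(y)\subseteq I(y^0)$. Minimality gives equality, so $\chi(y)=\chi(y^0)$. It follows that

$$\sum_{y\in\{0,1\}^K}\chi(y)Q(y)^2\ne0.$$

Parity is orthogonal to all polynomials of degree below $K$, so $2\deg Q\ge K$. This last step is the standard bound on the nondeterministic degree of parity [20].

Since $I(y^0)$ is nonempty, $|J_k|\ge\lceil K/2\rceil+1$ for every $k$. Thus either $H\ge b(\lceil K/2\rceil+1)$ or $H\ge2^b-1$. Whenever $b\ge5$ and $2^b>b(\lceil K/2\rceil+1)$, we obtain

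$$\boxed{\ b\big(\lceil K/2\rceil+1\big)\ \le\ R(K,b)\ \le\ b\big(\lceil K/2\rceil+1\big)+\lceil K/2\rceil.\ }\tag{12}$$

The condition requires $b$ to be only logarithmic in $K$, and the two bounds have ratio below $1+1/b$. For even $K$, the number $K/2+1$ that is added in [2] therefore multiplies the cost of the impurities in the worst case.

### 4.2. Linearly separable templates

Let the template be $f=[\ell>0]$, where $\ell$ is affine and has no zero on the cube. Let $G$ memorize $g$ with $b$ nodes, and let $P$ be its exponential sum from Eq. (2). For large $L$, the function
$$G-e^{L\ell}P$$
has the sign of $G$ where $\ell<0$, and the opposite sign where $\ell>0$. By Eq. (3), $2^b+b$ nodes suffice for $f\oplus g$.

For the converse, let $b\ge5$ and take
$$T(u,t)=[t>0]\oplus[F_b(u)>0]$$
on $\mathbb R^{b+1}$, so that $\Theta=-tF_b$. Suppose that $H\le2^b-2$ nodes suffice for all its test patterns, and apply (P1) and (P2).

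Choose a cell that meets $Z$ at a point with $t>0$, and a cell that meets it at a point with $t<0$. By (P7) and Eq. (9), their models are $c_+F_b$ and $c_-F_b$ with $c_+<0<c_-$. But (P7) also says that both constants have the sign of $-\mu_n(u_1)$, which does not depend on the cell. This contradiction proves

$$\boxed{\ 2^b-1\ \le\ S(1,b)\ \le\ 2^b+b\qquad(b\ge5).\ }\tag{13}$$

## 5. Minimal network for general templates

Let $f$ and $g$ have networks with $a$ and $b$ nodes, and let $P_f$ and $P_g$ be their sums from Eq. (2). The function $-P_fP_g$ has no zero on the cube and is positive exactly where $f\oplus g=1$. It expands into $2^{a+b}$ exponentials, one of which is constant. The output bias supplies the constant, and Eq. (3) supplies each other term with one node. Hence $2^{a+b}-1$ nodes suffice.

We show that no node can be saved when $a,b\ge2$. On $\mathbb R^a\times\mathbb R^b$, take
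$$T(u,u')=[F_a(u)>0]\oplus[F_b(u')>0],\qquad\Theta=-F_a(u)F_b(u').$$
Each test pattern has a template with at most $a$ nodes and impurities with at most $b$ nodes. Suppose that $H$ nodes suffice for all these patterns, and apply (P1) and (P2).

A polynomial that vanishes wherever $F_a(u)=F_b(u')=0$ is zero, by applying Sec. 3.3 in each group of variables. Some such point therefore avoids all the hyperplanes of (P2). Let $U$ be its cell and $\Psi$ the corresponding model.

Within $U$, each of the surfaces $F_a=0$ and $F_b=0$ has an open part across which $\Theta$ changes sign. By Eq. (9) and analytic continuation, $\Psi$ vanishes on both surfaces.

By (P5), any $h_i$ occurring in $\Psi$ would depend only on $u$, and also only on $u'$. Since the $h_i$ are nonconstant, there are no sigmoid terms. Freeze the coefficients at a point where they do not all vanish. By (P4), this gives a nonzero exponential sum that vanishes on both surfaces.

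By (P6), this sum has $2^{a+b}$ frequencies in convex position. By (P2), there can be at most $H+1$. Therefore

$$\boxed{\ S(a,b)=2^{a+b}-1\qquad(a,b\ge2).\ }\tag{14}$$

For example, two patterns with two hidden nodes each can have an XOR that needs 15 nodes. With five nodes each, it can need 1023. The same proof with $r$ groups of variables gives the exact value $2^{a_1+\dots+a_r}-1$ for the XOR of $r$ patterns with $a_i\ge2$ nodes.

All three lower bounds hold even when the impurities are arbitrarily rare. In Sec. 3.1, the block length $B$ may be increased freely once $n$ and $q$ are fixed. The condition $F_b>0$ forces each of its $b$ arguments to be negative. By Eq. (4), this bounds the number of ones in the corresponding blocks independently of $B$. The fraction of impurities thus tends to zero as $B\to\infty$.

## 6. Conclusion

Recognizing a set of impurities can be far cheaper than reversing a template on that set. For pseudo-parity templates, the worst-case cost per impurity node tends to $\lceil K/2\rceil+1$. For general templates with $a,b\ge2$, clearing denominators and multiplying out gives an optimal network in the worst case. These results concern structured impurities and do not conflict with the simulations of shuffled patterns in [2].

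Two points remain open. Equations (12) and (13) leave additive gaps of $\lceil K/2\rceil$ and $b+1$, and their lower bounds do not cover small $b$. Also, the limit argument proves that hard test patterns exist in some finite dimension without estimating that dimension. It would be useful to know how many input bits are needed before the multiplicative and exponential costs appear.
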